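# Sharp Limits of Low-Frequency Stability Analysis in Ring Networks with Synaptic Depression

Claude

*Autonomous unpublished manuscript*

## Abstract

We investigated how far the stability analysis of a ring network with synaptic depression can be restricted to low-frequency perturbations. Igarashi, Oizumi, and Okada found numerically that the Fourier modes below a modest cutoff $K$ suffice when the coupling is weak. We determined the limiting isolated eigenvalues of their truncated mean field Jacobian at low noise ($\beta\to\infty$), for every limiting ratio $K/\beta$. The connectivity is assumed to have finitely many harmonics, and the limiting synaptic input to cross zero transversally.

When $K\to\infty$ and $K/\beta\to0$, the eigenvalues converge to wrong values. One of them tends to a number $\lambda_*>1$ that depends only on the two synaptic parameters, even if the state is stable. For a balanced Mexican-hat network below the drift threshold and at sufficiently low noise, every cutoff from $2$ up to a constant multiple of $\beta$ reports an instability that does not exist.

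For Mexican-hat bumps with nonnegative uniform coupling that are strictly stable in the low-noise limit, we found the cutoff beyond which the spectral radius is accurate to a small $\varepsilon$. In that limit it is $\frac{b}{2\pi}\left(\log\frac1\varepsilon+2\log\log\frac1\varepsilon+O(1)\right)$, where $b\propto\beta$ is the steepness of the bump's edges. We also constructed unstable bumps that are reported as stable at arbitrarily large values of $K/b$.

## 1 Introduction

A synapse that is used repeatedly transmits less effectively until its resources recover [1, 2]. In a ring network, this depression can destabilize a localized bump of activity and set it in motion [3]. Igarashi, Oizumi, and Okada [4] derived mean field equations for a stochastic network with depression and computed the stability of its bumps from the Jacobian in Fourier space. They concluded that high-frequency perturbations can be discarded when the lateral coupling is weak. The cutoff $K=50$ reproduced their full calculation, whereas $K=5$ did not. They gave no rule for choosing $K$.

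Later work does not, to our knowledge, supply such a rule. Kilpatrick and Bressloff [5] showed that stability analysis with depression becomes delicate when the gain function is a step. Avitabile [7] proved convergence of projection methods for neural fields with a fixed Lipschitz gain, with constants that grow with its slope. In a related model, Palmer et al. [6] observed that a low-dimensional Fourier truncation overestimates the unstable region.

We first derive the low-noise limit of the truncated eigenvalue problem (§3). It reduces to a problem at the edges of the active region, which we solve explicitly. In the whole range $1\ll K\ll\beta$, the eigenvalues settle on false values, so doubling the cutoff does not reveal the error. For the synaptic parameters $\gamma=1.5$ and $\tau=3$ used in [4], a stable bump appears to have a perturbation that grows by 43% per time step. This differs from spectral pollution for self-adjoint operators, which is confined to gaps in the essential spectrum [8].

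Next, we treat the balanced network, where the failure can be proved for every fixed $K\ge2$ (§4). Finally, for Mexican-hat connectivity, we obtain matching lower and upper bounds on the necessary cutoff and construct instabilities that the truncation misses (§5).

Several ingredients are classical. The reduction to a determinant is standard [13], and the matrix coupling the edges is that of Amari [12]. Li [9] showed that products of truncated Fourier series take wrong values at common jumps, which is the elementary form of the effect studied here. Our edge problem is related to the finite Hilbert transform [10], and we solve it by Carleman's method [11].

## 2 Model

We use the mean field equations of [4] for infinitely many neurons, with $\phi=2\theta\in\mathbb R/2\pi\mathbb Z$. The firing rate $m$ and the synaptic efficacy $X$ obey

$$
m(t+1)=\sigma(2\beta h(t)),\qquad X(t+1)=X(t)+\frac{1-X(t)}{\tau}-Um(t)X(t),\tag{1}
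$$

where $\sigma(z)=1/(1+e^{-z})$ and $h=J*(2mX-1)$. Convolutions, the inner product $\langle f,g\rangle$ (antilinear in $f$), and the norm $\|f\|$ use the measure $d\phi/2\pi$. The connectivity $J=\sum_{|k|\le d}\hat J_ke_k$, with $e_k=e^{ik\phi}$, is real and even. We fix $0<U\le1$ and $\tau>1$, and write

$$
\gamma=\tau U,\qquad A=1+\gamma,\qquad a=1-\frac1\tau,\qquad \Gamma=\frac{\gamma\tau}{2A}.
$$

At a steady state, $X=1/(1+\gamma m)$. With $D=4\beta m(1-m)$, the Jacobian is

$$
H\begin{pmatrix}\delta m\\ \delta X\end{pmatrix}
=\begin{pmatrix}D\,J*(X\delta m+m\,\delta X)\\ -UX\delta m+(a-Um)\,\delta X\end{pmatrix}.
$$

A nonuniform steady state has the eigenvalue $1$ because it can be rotated. We call it *stable* if this eigenvalue is simple and the rest of the spectrum lies in the open unit disc.

Let $P$ project onto the modes $-K\le k\le K-1$, where $K>d$, and let $Q=1-P$. The matrix used in [4] is $H_K=PHP$. We write $\operatorname{spr}$ for the spectral radius, and $K=\infty$ means $P=1$.

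A *low-noise sequence* is a sequence of steady states with $\beta\to\infty$, $J\to J_\infty$, and $h\to h_\infty$, where the trigonometric polynomial $h_\infty$ has zeros and all of them are simple. These zeros $\phi_1,\dots,\phi_n$ are the *edges*. The steepness of edge $j$ is $b_j=2\beta|h_\infty'(\phi_j)|$.

## 3 Low-noise theory

### 3.1 Characteristic equation

Let $\Sigma=\{0\}\cup[a-U,a]\subset(-1,1)$. For $\lambda\notin\Sigma$, put

$$
p=\frac{U}{\lambda-a},\qquad B=1+p.
$$

Then $p\notin(-\infty,-1]$, and $\lambda=1$ corresponds to $p=\gamma$. Write $T_f=PfP$. The spectrum of $T_m$ lies in $[0,1]$, so $(1+pT_m)^{-1}$ is bounded locally uniformly in $p$.

Without the finite-rank term containing $J$, the operator $H_K$ is triangular, with spectrum in $\Sigma$. The second row of the eigenvalue equation gives

$$
T_X\delta m+T_m\delta X=(1+pT_m)^{-1}T_X\delta m.
$$

By the Weinstein–Aronszajn formula [13, Ch. IV, §6], the spectrum of $H_K$ outside $\Sigma$ therefore consists, with algebraic multiplicity, of the zeros of

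$$
\Delta(\lambda)=\det\left(\delta_{kl}-\lambda^{-1}\hat J_k\,I_K(e_k,e_l)\right)_{|k|,|l|\le d},\tag{2}
$$

where

$$
I_K(e,f)=\langle e,(1+pT_m)^{-1}T_XP(Df)\rangle .
$$

### 3.2 Edge equations

We now describe the limit of $I_K$ at an edge with $K/b_j\to\kappa$. If $0<\kappa<\infty$, set $\mu=\sigma$ and $\Omega=\kappa$. If $\kappa=0$, set $\mu=\mathbf 1_{z>0}$ and $\Omega=1$.

We use the transform $\hat f(\xi)=\int f(z)e^{-i\xi z}dz$. Call a tempered function *low* if its transform is supported in $[-\Omega,\Omega]$. Call it *high* if it is in $L^2(\mathbb R)$ and its transform vanishes on that interval. For $p\ge0$, we seek low functions $W$ and $V$ such that

$$
\rho:=(1+p\mu)W-1\quad\text{and}\quad \frac{W}{1+\gamma\mu}-V\quad\text{are high}.\tag{3}
$$

The solution is unique. For two solutions, $W_1-W_2$ is low and $(1+p\mu)(W_1-W_2)$ is high, so $\int(1+p\mu)|W_1-W_2|^2=0$. Then $V_1-V_2$ is both low and high, and it vanishes. Uniqueness also shows that the solution is real. Define

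$$
F_\kappa(p)=\int V\,d\mu,\qquad
F_\infty(p)=\int_0^1\frac{dx}{(1+px)(1+\gamma x)}.
$$

The Appendix evaluates $F_\kappa$. For $\kappa=0$,

$$
AF_0(p)=\Big(A+\frac\gamma p\Big)B^{-1/2}-\frac\gamma p .\tag{4}
$$

For $0<\kappa<\infty$, let $Z=1/((1+p\sigma)(1+\gamma\sigma))$, and let $f^>$ denote the function with transform $\hat f\,\mathbf 1_{|\xi|>\kappa}$. Then

$$
F_\kappa-F_\infty=-\int Z^>\sigma'\,dz+\int\rho Z\sigma'\,dz-\int(Z\rho)^>\sigma'\,dz,\tag{5}
$$

$$
\hat\rho(\xi)=\frac{p}{\sqrt B}\,\frac{\pi}{i\sinh\pi\xi}
\left(\frac{\sinh\pi(\xi+\kappa)}{\sinh\pi(\xi-\kappa)}\right)^{i\nu}\mathbf 1_{|\xi|>\kappa},
\qquad \nu=\frac{\log B}{2\pi}.\tag{6}
$$

These formulas continue analytically to $p\notin(-\infty,-1]$. There $|\operatorname{Im}\nu|<1/2$, so $\hat\rho$ remains square integrable.

**Lemma 1.** *Along a low-noise sequence, let $K\to\infty$ and $K/b_j\to\kappa_j\in[0,\infty]$. For trigonometric polynomials $e,f$ of degree at most $d$,*

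$$
I_K(e,f)\to\sum_j\frac{\overline{e(\phi_j)}f(\phi_j)}{\pi|h_\infty'(\phi_j)|}\,F_{\kappa_j}(p),
$$

*locally uniformly in $p\notin(-\infty,-1]$. The same holds for $I_\infty$ with every $\kappa_j=\infty$.*

*Proof.* Put

$$
w_0=\frac{e}{1+\bar pm},\qquad w=(1+\bar pT_m)^{-1}e,\qquad v=P(Xw),
$$

so that $I_K=\langle v,Df\rangle$. Constants below are independent of $K$ and $\beta$, and locally uniform in $p$.

Since $h$ has degree at most $d$, the functions $g=w_0$ and $g=Xw_0$ have uniformly bounded size and total variation. Hence $\|Pg\|_\infty\le C$ and $\|Qg\|\le CK^{-1/2}$. The identity $(1+\bar pT_m)(w-Pw_0)=\bar pP(mQw_0)$ then gives

$$
\|w-w_0\|+\|v-Xw_0\|\le CK^{-1/2}.\tag{7}
$$

On the range of $P$ we have $\|g\|_\infty\le\sqrt{2K}\|g\|$. Applying this to $w-Pw_0$ and $v-P(Xw_0)$ yields $\|w\|_\infty+\|v\|_\infty\le C$.

Let $\tilde\phi_j\to\phi_j$ be the nearby zero of $h$. Substitute $\phi=\tilde\phi_j\pm z/b_j$, where the sign is that of $h_\infty'(\phi_j)$. Then $2\beta h\to z$, and $|2\beta h|\ge|z|/2$ in a fixed neighborhood of $\phi_j$. By dominated convergence, in that neighborhood,

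$$
D\,\frac{d\phi}{2\pi}\to\frac{\sigma'(z)\,dz}{\pi|h_\infty'(\phi_j)|}\quad\text{in total variation}.\tag{8}
$$

Outside these neighborhoods, $D$ is exponentially small. Thus $\|D\|_{L^1}\le C$ and $\|D\|\le C\sqrt\beta$. It follows that

$$
|I_K|\le C,\qquad |I_K-I_\infty|\le C\sqrt{\beta/K}.\tag{9}
$$

Since $I_\infty=\langle Xw_0,Df\rangle$, eqs. (8) and (9) prove the case $\kappa_j=\infty$.

For finite $\kappa_j$, Vitali's theorem and (9) allow us to assume $p\ge0$. Substitute $\phi=\tilde\phi_j\pm z/s$, with $s=b_j$ if $\kappa_j>0$ and $s=K$ if $\kappa_j=0$. Then $K/s\to\Omega$, and $m\to\mu$ almost everywhere.

The rescaled $w$ and $v$ are bounded and have frequencies in $[-K/s,K/s]$. By Bernstein's inequality and the Arzelà–Ascoli theorem, they converge locally uniformly to low functions along a subsequence.

The residuals $(1+pm)w-e$ and $Xw-v$ are bounded and have no frequencies in $(-K/s,K/s)$. By (7), their $L^2(dz)$ norms over one period are bounded. Their limits are therefore high, by Fatou's lemma and convergence as distributions.

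Taking $e=1$ proves that (3) has a solution. For general $e$, uniqueness identifies every subsequential limit as $e(\phi_j)(W,V)$. Finally, we integrate $\bar vf$ against (8). When $\kappa_j=0$, that measure concentrates at $z=0$ on the present scale because $K/b_j\to0$. In both cases we obtain the stated limit. ∎

### 3.3 Stability analysis

Define

$$
\Phi_\kappa(\lambda)=AF_\kappa\Big(\frac U{\lambda-a}\Big),\qquad
G_{ij}=\frac{J_\infty(\phi_i-\phi_j)}{\pi A|h_\infty'(\phi_j)|}.
$$

Insert Lemma 1 into (2) and use $\det(1-MN)=\det(1-NM)$. This gives

$$
\Delta(\lambda)\to\det\Big(1-\lambda^{-1}G\operatorname{diag}\big(\Phi_{\kappa_j}(\lambda)\big)\Big).\tag{10}
$$

The convergence is locally uniform on the complement of $\Sigma$ in the Riemann sphere, and the limit equals $1$ at infinity. Hurwitz's theorem now yields the following.

**Theorem 1.** *Under the assumptions of Lemma 1, the eigenvalues of $H_K$ converge, with multiplicity and locally on the complement of $\Sigma$, to the zeros of the right side of (10). None escapes to infinity. The same holds for $H$ with every $\kappa_j=\infty$.*

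The limiting input satisfies $h_\infty=J_\infty*(2A^{-1}\mathbf 1_{h_\infty>0}-1)$. Differentiating at the edges shows that $(h_\infty'(\phi_j))_j$ is an eigenvector of $G$ with eigenvalue $1$. Therefore, when all $\kappa_j=0$, every root of $\lambda=\Phi_0(\lambda)$ outside $\Sigma$ is a limit of eigenvalues. By (4),

$$
\Phi_0(1)=\sqrt A+\frac1{\sqrt A}-1>1,
$$

and $\Phi_0$ is real and bounded on $[1,\infty)$. So there is a largest real root $\lambda_*>1$.

**Corollary 1.** *Along every low-noise sequence with $K\to\infty$ and $K/\beta\to0$, the matrix $H_K$ has an eigenvalue tending to $\lambda_*>1$. This number depends only on $U$ and $\tau$.*

For $\gamma=1.5$ and $\tau=3$, squaring the equation $\lambda=\Phi_0(\lambda)$ gives $84\lambda^3-188\lambda^2+101\lambda-6=0$. Two roots of this cubic lie in $(0,1)$, and the third is $\lambda_*\approx1.435$.

The source of the error is visible when (4) is rewritten as

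$$
F_0(p)=\int_0^1\frac{1-\gamma x/A}{1+px}\,\frac{dx}{\pi\sqrt{x(1-x)}}.
$$

The true edge averages over firing rates uniformly, as in $F_\infty$. An unresolved edge averages with the arcsine law, and it replaces the efficacy $1/(1+\gamma x)$ by its linear interpolant.

For comparison, we need the true roots.

**Lemma 2.** *Let $\Gamma\le1$ and $0\le\omega\le1$. The equation $\lambda=\omega\Phi_\infty(\lambda)$ has no root with $|\lambda|\ge1$, except for $\lambda=1$ when $\omega=1$. That root is simple if $\Gamma<1$ and double if $\Gamma=1$. If instead $\Gamma>1$, then $\lambda=\Phi_\infty(\lambda)$ has a real root greater than $1$.*

*Proof.* Put $t=a-Ux$ and $d\eta=A\gamma\tau x(1+\gamma x)^{-3}dx$ on $[0,1]$. This measure has mass $\Gamma$. We have $\Phi_\infty(1)=1$, $1-t=(1+\gamma x)/\tau$, and $1/(1+px)=1-Ux/(\lambda-t)$. These give

$$
\lambda-\Phi_\infty(\lambda)=(1-\Gamma)(\lambda-1)+(\lambda-1)^2S(\lambda),
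\qquad S(\lambda)=\int\frac{d\eta}{\lambda-t}.\tag{11}
$$

Since $S(1)>0$, the multiplicities follow. If $\Gamma>1$, the left side is negative just above $1$ and positive for large $\lambda$.

Now let $\Gamma\le1$, and put $y=1/\lambda$ with $|y|\le1$ and $y\ne1$. Then

$$
1-\frac{\Phi_\infty}{\lambda}=(1-\Gamma)(1-y)+\int\left(\frac1{1-y}+\frac{(1-t)y}{(1-y)^2}\right)^{-1}d\eta .
$$

For real $y$ this is positive, since the integrand equals $(1-y)^2/(1-ty)$. For nonreal $y$, the expression in parentheses has an imaginary part with the sign of $\operatorname{Im}y$, because

$$
\operatorname{Im}\frac1{1-y}=\frac{\operatorname{Im}y}{|1-y|^2},\qquad
\operatorname{Im}\frac y{(1-y)^2}=\frac{(1-|y|^2)\operatorname{Im}y}{|1-y|^4}.
$$

The right side is then nonreal. In neither case can it equal $1-1/\omega\le0$. The case $\omega=0$ and the point $\lambda=1$ are immediate. ∎

## 4 Balanced network

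We begin with the simplest connectivity, $J=J_1\cos\phi$ with $J_1>0$ fixed.

### 4.1 Macroscopic steady state equation

Up to rotation, a bump has the form $m=\sigma(c\cos\phi)$, where $c>0$ satisfies

$$
c=4\beta J_1\langle\cos,mX\rangle .
$$

The inner product is positive and continuous in $c$. It is of order $c$ near zero and tends to $1/(\pi A)$ as $c\to\infty$. Bumps therefore exist for all large $\beta$, and $c\to\infty$ as $\beta\to\infty$.

The edges are $\pm\pi/2$, with steepness $b=4\beta J_1/(\pi A)$. The matrix $G$ has eigenvalues $1$ and $0$. By Theorem 1 and Lemma 2, the bump is stable at low noise if $\Gamma<1$, that is, if $\gamma(\tau-2)<2$. It is unstable to drift if $\Gamma>1$.

### 4.2 Stability analysis

Assume $\Gamma<1$. Corollary 1 requires a growing cutoff, so we now hold $K\ge2$ fixed.

Let $\chi=\operatorname{sgn}\cos\phi$ and $Y=T_\chi$. As $\beta\to\infty$, the matrix $T_m$ tends to $T=(1+Y)/2$, and $AT_X$ tends to $A-\gamma T$. By (8), $J_1D\,d\phi/2\pi$ tends to $\frac A2(\delta_{\pi/2}+\delta_{-\pi/2})$.

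Write (2) in the basis $\cos,\sin$. The column belonging to $\cos$ vanishes in the limit, so $\Delta\to1-\Psi_K/\lambda$. For real $\lambda$,

$$
\Psi_K(\lambda)=\ell\big((A-\gamma T)(1+pT)^{-1}\sin\big),\qquad
\ell(g)=\tfrac12\big(g(\tfrac\pi2)-g(-\tfrac\pi2)\big).
$$

This is real, because $T$ has a real Fourier matrix and $\ell(e_k)=i\sin(k\pi/2)$. It is also bounded on $[1,\infty)$.

At $\lambda=1$, the operator acting on $\sin$ is $(1-qY)(1+qY)^{-1}$, where $q=\gamma/(2+\gamma)$. The matrix $Y$ exchanges even and odd frequencies, and $\ell$ annihilates even frequencies. Only even powers of $Y$ contribute. With $\Lambda=1-Y^2$, we obtain

$$
\Psi_K(1)=1+\frac{\gamma^2}{2A}\Big[1-\ell\big(\Lambda(1-q^2Y^2)^{-1}\sin\big)\Big].\tag{12}
$$

Since $\gamma^2\le\gamma\tau<2A$, we have $q^2=\gamma^2/(\gamma^2+4A)<1/2$. Hence $1-q^2Y^2\ge(1+\Lambda)/2\ge\Lambda^{1/2}$. There are $K$ odd frequencies in the range of $P$, so $\ell$ has norm $\sqrt K$ there. The term containing $\ell$ in (12) is thus bounded in modulus by

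$$
\sqrt K\,\|\Lambda^{1/2}\sin\|=\sqrt K\,\|Q(\chi\sin)\|.
$$

The Fourier coefficients of $\chi\sin$ are supported on even $k\neq0$, where their modulus is $2|k|/(\pi(k^2-1))$. Over the discarded even frequencies, $\sum(k^2-1)^{-1}$ telescopes to $1/K$ for odd $K$ and to $K/(K^2-1)$ for even $K$. Both are at most $4/(3K)$. Using also $k^2/(k^2-1)\le4/3$, we find $K\|Q(\chi\sin)\|^2\le64/(9\pi^2)$. Therefore

$$
\Psi_K(1)\ge1+\frac{\gamma^2}{2A}\Big(1-\frac8{3\pi}\Big)>1.\tag{13}
$$

### 4.3 Results

**Theorem 2.** *Let $J=J_1\cos\phi$ and $\gamma(\tau-2)<2$. There are $c_1,\delta>0$ such that, for all sufficiently large $\beta J_1$, the bump is stable but*

$$
\operatorname{spr}H_K>1+\delta\qquad\text{for every }2\le K\le c_1\beta J_1 .
$$

*Proof.* Stability was shown in §4.1. If the inequality failed, there would be a low-noise sequence with $K/\beta\to0$ and $\limsup\operatorname{spr}H_K\le1$. Along a subsequence, either $K\to\infty$ or $K$ is constant. The first case contradicts Corollary 1. In the second, (13) gives a real root of $\lambda=\Psi_K(\lambda)$ above $1$, and Hurwitz's theorem gives a contradiction. ∎

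## 5 Ring network with Mexican-hat connectivity

We now allow a uniform component, $J=J_0+J_1\cos\phi$, and ask how large the cutoff must be.

### 5.1 Macroscopic steady state equation

The profile $m=\sigma(c(\cos\phi-\cos\alpha))$ is a steady state exactly when

$$
c=4\beta J_1\langle\cos,mX\rangle,\qquad -c\cos\alpha=2\beta J_0\big(2\langle1,mX\rangle-1\big).
$$

For fixed $J_1>0$ and $\alpha\in(0,\pi/2]$, these equations determine $\beta$ and $J_0$ from $c$. Letting $c\to\infty$ gives a low-noise sequence with $J_0\to J_1\sin2\alpha/(\pi A-2\alpha)$.

Consider any low-noise sequence with edges $\pm\alpha$, and let $J_0$ and $J_1>0$ now denote the limiting couplings. Then $|h_\infty'(\pm\alpha)|=2J_1\sin^2\alpha/(\pi A)$. The common steepness $b$ and the second eigenvalue $\omega$ of $G$ are

$$
b=\frac{4\beta J_1\sin^2\alpha}{\pi A},\qquad
\omega=\frac{J_0+J_1\cos^2\alpha}{J_1\sin^2\alpha}.
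$$

The sequences just constructed realize every $\omega\ge0$. When $K/b\to\kappa$, the limiting eigenvalues in Theorem 1 are the roots of

$$
\big(\lambda-\Phi_\kappa(\lambda)\big)\big(\lambda-\omega\Phi_\kappa(\lambda)\big)=0.\tag{14}
$$

The two factors describe displacement of the bump and change of its width. By Lemma 2, the bump is stable at low noise if $\Gamma<1$ and $0\le\omega<1$. We call this case *strictly stable*.

### 5.2 Stability analysis

We estimate the error $E_\kappa=\Phi_\kappa-\Phi_\infty$ for large $\kappa$. Put

$$
\epsilon_\kappa=\frac{4\pi\gamma^2\,\kappa^2e^{-2\pi\kappa}}{A\sqrt{4\pi^2+\log^2A}},\qquad
\vartheta_\kappa=\kappa\log A+\arctan\frac{\log A}{2\pi}.
$$

**Lemma 3.** *As $\kappa\to\infty$, $E_\kappa\to0$ locally uniformly on the complement of $\Sigma$ in the Riemann sphere. Moreover, $|E_\kappa|\le C\epsilon_\kappa$ on the disc $|\lambda-1|\le1/\kappa$, and*

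$$
E_\kappa(1)=\epsilon_\kappa\big(\cos\vartheta_\kappa+O(\kappa^{-1})\big),\qquad
E_\kappa'(1)=\Gamma\kappa\,\epsilon_\kappa\big(\sin\vartheta_\kappa+O(\kappa^{-1})\big).
$$

*Proof.* Apply (9) and Lemma 1 to the balanced bump with $e=f=1$. This gives $|E_\kappa|\le C\kappa^{-1/2}$ locally uniformly, which is the first claim.

On the stated disc, $|p-\gamma|$ and $|\operatorname{Im}\nu|$ are $O(1/\kappa)$, so $|B^{i\xi}|\le e^{C|\xi|/\kappa}$. For $\xi\ne0$ we have $\hat\sigma=\pi/(i\sinh\pi\xi)$. Partial fractions and the identity $1/(1+p\sigma(z))=1-(p/B)\sigma(z+\log B)$ give

$$
\hat Z=-\hat\sigma g,\qquad g=\frac{p^2B^{i\xi-1}-\gamma^2A^{i\xi-1}}{p-\gamma},\qquad
\widehat{Z\sigma'}=\hat\sigma\,\frac{B^{i\xi}-A^{i\xi}}{B-A}.
$$

For $|\xi|>\kappa$, both quotients are $O(|\xi|e^{C|\xi|/\kappa})$. Consequently, $(Z\sigma')^>$ and $(\sigma')^>$ have $L^2$ norms $O(\kappa e^{-\pi\kappa})$.

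For $|\xi|=\kappa+y$, the ratio in (6) or its reciprocal lies between $1$ and $e^{2\pi\kappa}/(1-e^{-2\pi y})$. Its power $i\nu$ is therefore bounded by $C(1-e^{-2\pi y})^{-1/4}$, and $\|\rho\|_{L^2}=O(e^{-\pi\kappa})$.

Since $\rho$ is high and $Z$ is bounded, the last two terms of (5) are $O(\kappa e^{-2\pi\kappa})$ on the disc. By Cauchy's estimate, their derivatives at $\lambda=1$ are $O(\kappa^2e^{-2\pi\kappa})$.

The first term of (5) equals

$$
\frac{\pi}{2i}\int_{|\xi|>\kappa}\frac{\xi\,g}{\sinh^2\pi\xi}\,d\xi ,
$$

which is $O(\epsilon_\kappa)$ on the disc. At $\lambda=1$ we have $dp/d\lambda=-\gamma\tau$, and thus

$$
g=i\xi\gamma^2A^{i\xi-2}+O(1),\qquad
\partial_\lambda g=(-i\Gamma\xi)\,i\xi\gamma^2A^{i\xi-2}+O(|\xi|).
$$

It remains to insert $\sinh^{-2}\pi\xi=4e^{-2\pi|\xi|}(1+O(e^{-2\pi\kappa}))$, multiply by $A$, and use

$$
\int_\kappa^\infty\xi^ke^{-2\pi\xi}A^{i\xi}d\xi
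=\frac{\kappa^ke^{-2\pi\kappa}A^{i\kappa}}{2\pi-i\log A}\big(1+O(\kappa^{-1})\big),\qquad k=2,3.\qquad∎
$$

### 5.3 Results

#### 5.3.1 False instability of the width

The failure in Corollary 1 is not confined to the neutral rotation mode. Suppose that $\Gamma<1$ and $1/\Phi_0(1)<\omega<1$. The bump is then strictly stable. At $\kappa=0$, however, the second factor of (14) is negative at $\lambda=1$ and has a real root above $1$. For $1\ll K\ll b$, the matrix $H_K$ thus has at least two eigenvalues outside the unit disc. Discarding one of them as an inaccurate rotation mode does not repair the calculation.

#### 5.3.2 Number of modes needed

For a stable bump, $\operatorname{spr}H=1$. Let $K_\varepsilon$ be the least cutoff such that $|\operatorname{spr}H_K-1|\le\varepsilon$ for all $K\ge K_\varepsilon$.

**Theorem 3.** *Consider a low-noise sequence of Mexican-hat bumps with $\Gamma<1$ and $0\le\omega<1$.*

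*(a) If $K/b\to\kappa$, with $\kappa$ finite and sufficiently large, then $\operatorname{spr}H_K$ tends to*

$$
\lambda_\kappa=1+\frac{\epsilon_\kappa}{1-\Gamma}\big(\cos\vartheta_\kappa+O(\kappa^{-1})\big).
$$

*In particular, $\lambda_\kappa-1$ changes sign infinitely often.*

*(b) As $\varepsilon\to0$, both $\liminf_{\beta\to\infty}K_\varepsilon/b$ and $\limsup_{\beta\to\infty}K_\varepsilon/b$ equal*

$$
\frac1{2\pi}\log\frac1\varepsilon+\frac1\pi\log\log\frac1\varepsilon+O(1).
$$

*Proof.* By Lemmas 2 and 3, there is an $r_0<1$ such that, for large $\kappa$, eq. (14) has exactly one root $\lambda_\kappa$ with $|\lambda|\ge r_0$. It is real by conjugation symmetry, and it belongs to the first factor. By (11), it satisfies

$$
(1-\Gamma)(\lambda-1)+(\lambda-1)^2S(\lambda)=E_\kappa(\lambda).
$$

Rouché's theorem gives $\lambda_\kappa-1=O(\epsilon_\kappa)$. Cauchy's estimate then gives $E_\kappa(\lambda_\kappa)=E_\kappa(1)+O(\kappa\epsilon_\kappa^2)$. Together with Theorem 1, this proves (a).

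Let $\kappa_\varepsilon=\frac1{2\pi}\log\frac1\varepsilon+\frac1\pi\log\log\frac1\varepsilon$. Then $\epsilon_{\kappa_\varepsilon}$ is comparable to $\varepsilon$. The phase $\vartheta_\kappa$ increases linearly. Hence, for a large constant $C$ and all small $\varepsilon$, some $\kappa\in[\kappa_\varepsilon-C,\kappa_\varepsilon]$ has $\cos\vartheta_\kappa=1$ and $\lambda_\kappa>1+2\varepsilon$. The cutoff $K=\lceil\kappa b\rceil$ proves the lower bound.

For the upper bound, enlarge $C$ so that $|\lambda_\kappa-1|<\varepsilon/2$ for all $\kappa\in[\kappa_\varepsilon+C,\infty]$, with $\lambda_\infty=1$. Suppose that inaccurate cutoffs with $K/b\ge\kappa_\varepsilon+C$ occurred at arbitrarily low noise. Along a subsequence, $K/b$ would converge in that interval, contradicting Theorem 1. ∎

#### 5.3.3 Instability missed by the truncation

Finally, we construct the opposite error. It already occurs for $J_0=0$.

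**Theorem 4.** *Let $J=J_1\cos\phi$, $0<\gamma<1+\sqrt3$, and $\kappa_0>0$. There are $\tau>\max(1,\gamma)$, $\kappa>\kappa_0$, and $\delta>0$ such that, for $U=\gamma/\tau$ and all sufficiently large $\beta J_1$, the bump satisfies*

$$
\operatorname{spr}H>1+\delta,\qquad \operatorname{spr}H_K<1-\delta\quad\text{for }K=\lceil\kappa b\rceil .
$$

*Proof.* First take $\tau=2+2/\gamma$. Then $\Gamma=1$, and $\tau>\gamma$ by the restriction on $\gamma$. Let $\kappa\to\infty$ through values with $\vartheta_\kappa\equiv5\pi/4\pmod{2\pi}$.

By Lemmas 2 and 3, there is an $r_0<1$ such that $\lambda=\Phi_\kappa(\lambda)$ has exactly two roots with $|\lambda|\ge r_0$. Writing $\lambda=1+\zeta$, we obtain from (11)

$$
\zeta^2S(1+\zeta)=E_\kappa(1+\zeta).
$$

Rouché's theorem gives $\zeta=O(\epsilon_\kappa^{1/2})$ for both roots.

Our choice of phase makes $E_\kappa(1)<0$ and $E_\kappa'(1)/E_\kappa(1)=\kappa(1+o(1))$. Also, $|E_\kappa''|\le C\kappa^2\epsilon_\kappa$ for $|\zeta|\le1/(2\kappa)$. With $y>0$ defined by $y^2=-E_\kappa(1)/S(1)$, Taylor's formula gives

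$$
\zeta^2=-y^2\big(1+\kappa\zeta(1+o(1))\big).
$$

Hence $\zeta=\pm iy-\frac12\kappa y^2(1+o(1))$, and

$$
|1+\zeta|^2=1-\kappa y^2(1+o(1))<1.
$$

Fix such a $\kappa>\kappa_0$. The function $1-\Phi_\kappa/\lambda$ has no zero on the compact set $\{|\lambda|\ge1\}\cup\{\infty\}$. At fixed $\gamma$, it depends continuously on $\tau$ through $p=\gamma/(1+\tau(\lambda-1))$. It therefore remains free of zeros there when $\tau$ is increased slightly.

That increase makes $\Gamma>1$, so $\lambda=\Phi_\infty(\lambda)$ acquires a root above $1$. Theorem 1 now gives both inequalities. ∎

### 5.4 Summary

For strictly stable Mexican-hat bumps, the low-noise behavior is governed by $K/b$.

| Cutoff | Limiting behavior of $H_K$ |
|---|---|
| $K\to\infty$, $K/b\to0$ | A false eigenvalue $\lambda_*>1$ appears. |
| $K/b\to\kappa$, with $\kappa$ large | The spectral radius has an oscillating error of amplitude proportional to $\kappa^2e^{-2\pi\kappa}$. |
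| $K/b\to\infty$ | The eigenvalues outside $\Sigma$ are correct. |

For $J_0=0$, $\gamma=1.5$, and $\beta J_1=10$, the steepness is $b\approx5.1$. The cutoffs $K=5$ and $K=50$ of [4] then correspond to $\kappa\approx1$ and $\kappa\approx10$. Our asymptotic results are consistent with the success of the larger cutoff there, and they do not call the phase diagrams of [4] into question.

## 6 Conclusion

We have determined the low-noise limit of the low-frequency stability analysis proposed in [4]. For strictly stable Mexican-hat bumps, the number of modes must grow in proportion to $\beta J_1$. The constant of proportionality depends on the required accuracy as in Theorem 3. With too few modes, the calculation converges to a false instability. For the balanced network, no fixed multiple of $\beta J_1$ gives the correct classification for all synaptic parameters.

The obstruction belongs to the Fourier truncation. Eq. (2) with $K=\infty$ is an exact determinant of size $2d+1$, whose entries are one-dimensional integrals, and it can be used at any noise level.

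Our results concern the spectrum of the mean field equations for infinitely many neurons, and they give no explicit noise level at which the asymptotics set in. A further direction is to extend the edge equations to rotating bumps.

## Appendix: Solution of the edge equations

**The case $\kappa=0$.** Let $p>0$. Since $W-(1+p\mu)^{-1}\in L^2$, the transform $i\xi\hat W$ is locally square integrable. It also has compact support, so $W'$ is low and belongs to $L^2$. It follows that $W(-\infty)=1$ and $W(+\infty)=1/B$. Orthogonality of high and low functions gives

$$
0=\int\rho W'\,dz=\frac{(W(0)-1)^2}{2}-\frac{(BW(0)-1)^2}{2B},
$$

and hence $W(0)^2=1/B$.

Next, $1/(1+\gamma\mu)=1-\gamma\mu/A$ and $p\mu W=1-W+\rho$. Therefore $V=W-\gamma(1-W)/(Ap)$. Since $F_0=V(0)$,

$$
W(0)=\frac{ApF_0+\gamma}{Ap+\gamma}.
$$

In the proof of Lemma 1, $F_0$ arises, up to a constant factor, as the limit on $[0,\infty)$ of the locally bounded analytic functions $I_K(1,1)$. It is thus continuous there. So $W(0)$ is continuous in $p$ and tends to $1$ as $p\to0$. This selects $W(0)=B^{-1/2}$ and proves (4).

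**The case $0<\kappa<\infty$.** Let $p>0$, $L=\log B$, and $\sigma_L=\sigma(\cdot+L)$. Define $\rho$ by (6), so that $\rho$ is high. We must show that

$$
W=\frac{1+\rho}{1+p\sigma}=(1+\rho)\Big(1-\frac pB\sigma_L\Big)
$$

is low.

In the strip $-1<\operatorname{Im}\zeta<0$, we have $\hat\sigma_L(\zeta)=\pi e^{i\zeta L}/(i\sinh\pi\zeta)$. In the same strip, put

$$
R(\zeta)=e^{-i\zeta L}\left(\frac{\sinh\pi(\kappa+\zeta)}{\sinh\pi(\kappa-\zeta)}\right)^{i\nu}.
$$

The ratio equals $(e^{2\pi\kappa}y-1)/(e^{2\pi\kappa}-y)$ with $y=e^{2\pi\zeta}$, so it avoids $[0,\infty)$. We take its argument in $(-2\pi,0)$. Then $R$ is bounded and analytic in the strip.

For $|\xi|<\kappa$, the argument is $0$ on the upper boundary and $-2\pi$ on the lower boundary. For $|\xi|>\kappa$, it is $-\pi$ on both. Thus $R(0)=R(-i)=1$, and

$$
R(\xi)-R(\xi-i)=\frac pB R(\xi)\,\mathbf 1_{|\xi|>\kappa},\qquad
\hat\rho(\xi)=\hat\sigma_L(\xi)\big(R(\xi)-R(\xi-i)\big).\tag{15}
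$$

Integrate $(R(\eta)-1)/(\sinh\pi\eta\,\sinh\pi(\zeta-\eta))$ around the strip. Its denominator has period $i$, the singularities at $0$ and $-i$ are removable, and the only pole is $\eta=\zeta$. We obtain

$$
\int_{\mathbb R}\frac{R(\eta)-R(\eta-i)}{\sinh\pi\eta\,\sinh\pi(\zeta-\eta)}\,d\eta=2i\,\frac{R(\zeta)-1}{\sinh\pi\zeta}.
$$

By the convolution theorem and (15), this says that $\widehat{\sigma_L\rho}=\hat\sigma_L(R-1)$ in the strip. Letting $\operatorname{Im}\zeta\uparrow0$, we find on $|\xi|>\kappa$ that

$$
\hat W=\hat\rho-\frac pB\hat\sigma_LR=0.
$$

So $W$ is low. Finally, $W/(1+\gamma\sigma)=Z(1+\rho)$, and hence $V=Z(1+\rho)-[Z(1+\rho)]^>$. Integrating against $\sigma'$ gives (5).
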